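# The Price of Depth in Monte Carlo for Nested Kernel Summations

Claude

*Autonomous unpublished manuscript*

## Abstract

A summation over all $p$-tuples of $n$ data points has $n^p$ terms. We ask how much of this exponent sampling can remove when small relative error is required on every dataset, in every dimension. We study the sum that scores each tuple by how well it fits under one copy of a kernel. This includes $p$-point correlation counts and the integral of the $p$th power of a Gaussian kernel density estimate. The answer depends sharply on the kernel. Under randomized Gap-ETH, the optimal exponent of $n$ is $\Theta(p)$ for the box kernel, $\Theta(\sqrt p)$ for the Laplace kernel, and $\Theta(\log p)$ for a two-piece Gaussian. For the Gaussian itself, a simple unbiased estimator attains exponent $\ln p+O(1)$. A multi-stage method attains $O(\log\log np)$, which is optimal as a function of $np$ under randomized ETH.

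## 1 Introduction

Kernel methods often lead to nested sums over a dataset, and each level of nesting multiplies the exact cost by $n$. Holmes, Gray and Isbell [1] proposed approximating such sums by Monte Carlo with relative error control. They note that multi-tree methods [2] are conjectured to bring $n^p$ down to $n^{\log p}$ at best. They argue that sampling can handle deeper nesting, because its cost is governed by the dispersion of the terms and not by their number.

That dispersion can itself be huge. On well-separated points only the $n$ diagonal tuples matter, and uniform sampling needs about $n^{p-1}$ draws to see one. So how must the exponent of $n$ grow with the depth $p$, for the best possible randomized algorithm?

We study this question for four product kernels. The table omits factors polynomial in $p$, the dimension and the inverse error.

| Kernel profile $g(t)$ | Upper bound | Conditional lower bound |
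|---|---|---|
| Box: indicator of $[-\frac12,\frac12]$ | $n^p$ (enumeration) | $n^{\Omega(p)}$ |
| Laplace: $e^{-\lvert t\rvert}$ | $n^{3\sqrt p+O(1)}$ | $n^{\Omega(\sqrt p)}$ |
| Two-piece Gaussian: $e^{-t^2/2}$ for $t\le0$, $e^{-t^2}$ for $t>0$ | $n^{2\ln p+O(1)}$ | $n^{\Omega(\log p)}$ |
| Gaussian: $e^{-t^2/2}$, fixed $p$ | $n^{\ln p+O(1)}$ | $n^{\Omega(\log\log p)}$ |
| Gaussian, $p$ part of the input | $n^{O(\log\log np)}$ | not $(np)^{o(\log\log np)}$ |

Thus the rate $n^{\log p}$ is out of reach for two of the kernels, has the right exponent up to constants for the third, and can be beaten at large depth for the Gaussian.

Our contributions are a sequential sampler whose exponent is a regret bound from online prediction (Section 3), a faster Gaussian method that evaluates the remaining integrals through differential equations (Section 4), and the lower bounds (Section 5). The Gaussian bounds for fixed $p$ do not match, and we leave that gap open.

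## 2 Problem definition and previous work

The data are $x_1,\dots,x_n\in\mathbb R^d$, with positive weights $a_i$ summing to one. The kernel is $K(x)=\prod_j g(x_j)$, with the bandwidth absorbed into the data. The *$p$-point sum* is

$$S_p=\sum_{\mathbf i\in[n]^p}w(\mathbf i),\qquad w(\mathbf i)=\max_{z\in\mathbb R^d}\prod_{k=1}^p a_{i_k}K(x_{i_k}-z).\tag1$$

Let $f(z)=\sum_i a_iK(x_i-z)$ be the unnormalized density estimate, and let $M=\max f$. Evaluating $f$ at the heaviest point gives $1/n\le M\le1$. Using a single $z$ for all tuples gives $S_p\ge M^p$.

For the box kernel with equal weights, $n^pS_p$ counts the tuples whose pairwise $\ell_\infty$ distances are at most one. This is a $p$-point correlation count. For the Gaussian, the best $z$ is the centroid $\bar x$ of the tuple, and completing the square gives

$$S_p=\sum_{\mathbf i}\prod_k a_{i_k}\prod_{k<l}e^{-|x_{i_k}-x_{i_l}|^2/2p}=\Big(\frac p{2\pi}\Big)^{d/2}\int f^p.\tag2$$

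At $p=2$ this is the quadratic term of least-squares cross-validation. In general it determines the order-$p$ Rényi entropy of the estimate.

We want relative error $\epsilon\in(0,1)$ with probability $1-\alpha$. Inputs are rational and weights are stored through their logarithms. Numerical steps use polynomially many bits, and we suppress factors polynomial in the bit length. We write $H_p=\sum_{k\le p}1/k\le1+\ln p$.

**Previous work.** High-dimensional algorithms have concentrated on small depth. Kernel matrix sums ($p=2$) can be approximated in sublinear time [3, 4], and weighted triangle sums are treated in [5]. Zhang [6] estimates related density moments in streams, with order and dimension fixed. For general $p$ and $d$, we know of no earlier relative-error algorithm for Equation 2 with exponent $o(p)$.

A second line of work concerns the maximum $M$. It gives quasi-polynomial algorithms based on dimension reduction and polynomial approximation, and NP-hardness for the box kernel [7, 8]. Summation must also account for the volume of the region where $f$ is nearly maximal.

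Finally, Equation 2 is a mean-field partition function with $p$ sites and $n$ spin states. Koehler, Lee and Risteski [9] handle Ising models by separating a few large eigendirections and integrating over them on a grid. We borrow the idea of this separation. Here a grid would cost $p^{\Theta(\log n)}$, which is the cost Section 4 must avoid.

## 3 Sequential Monte Carlo

We build a tuple one point at a time, drawing each point near a prediction of the final center. The predictions will be imperfect, so we flatten the kernel to compensate.

A *predictor with deficit $r$* consists of numbers $\lambda_1,\dots,\lambda_p\in[0,1]$ with $\sum_k(1-\lambda_k)\le r$, and rules $z_k=z_k(y_1,\dots,y_{k-1})$, such that every sequence of data points satisfies

$$\max_z\prod_{k=1}^pK(y_k-z)\le\prod_{k=1}^pK(y_k-z_k)^{\lambda_k}.\tag3$$

This is a multiplicative regret bound. The connection is natural because Equation 1 has the form of a Shtarkov sum from sequential prediction [10]. In this section $K>0$.

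---
**Algorithm 1** Sequential estimator.

**for** $k=1$ to $p$:

- Compute $z_k$ from the points drawn so far.
- Draw $i_k$ with probability proportional to $a_iK(x_i-z_k)^{\lambda_k}$.

**return** $W=w(\mathbf i)/Q(\mathbf i)$, where $Q(\mathbf i)$ is the probability of the tuple drawn.

---

**Theorem 1.** *Given a predictor with deficit $r$, Algorithm 1 is unbiased, and every run satisfies*

$$W\le\prod_kf(z_k)^{\lambda_k}\le M^{p-r}.\tag4$$

*Consequently $M^p\le S_p\le n^rM^p$. The mean of $\lceil3n^r\epsilon^{-2}\ln(2/\alpha)\rceil$ runs has relative error at most $\epsilon$ with probability at least $1-\alpha$.*

*Proof.* Every tuple has positive probability, so $\mathbb EW=S_p$. By Equation 3, $W$ is at most the product of the normalizers $\sum_ia_iK(x_i-z_k)^{\lambda_k}$. By Jensen's inequality the $k$th normalizer is at most $f(z_k)^{\lambda_k}$. This proves Equation 4, so $0\le W\le n^rM^p\le n^rS_p$. The multiplicative Chernoff bound finishes the proof. □

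**Corollary 1.1.** *There are polynomial-time predictors with deficit at most $H_p$ for the Gaussian, $2H_p$ for the two-piece Gaussian, and, after a recoding that preserves $S_p$, $1+3\sqrt p$ for the Laplace kernel.*

*Proof.* For the first two kernels we use follow-the-leader [10]. The function $\phi=-\ln K$ is 1-strongly convex and satisfies $|\nabla\phi|^2\le2c\phi$, with $c=1$ and $c=2$ respectively. Let $T_k=\min_z\sum_{l\le k}\phi(y_l-z)$, attained at $z_{k+1}$. Evaluating $\phi$ and $\nabla\phi$ at $y_k-z_k$, strong convexity gives

$$T_k-T_{k-1}\ge\min_h\Big(\phi-\nabla\phi\cdot h+\frac k2|h|^2\Big)\ge\Big(1-\frac ck\Big)\phi.$$

The increments are also nonnegative. Summing gives Equation 3 with $\lambda_k=(1-c/k)_+$.

For the Laplace kernel, replace each coordinate by one new coordinate for every gap between consecutive data values. The new coordinate equals the gap's length above the gap and zero below it. A median lies on a majority side of every gap, so this preserves each $w(\mathbf i)$. Equation 3 factors over coordinates, and its logarithm is homogeneous in their scale. It therefore suffices to treat a sequence of bits.

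Let $s$ be the number of ones minus the number of zeros among the first $k$ bits. Define

$$G_k(s)=\sqrt{s^2+(k^2-s^2)/k},\qquad \Psi_k(s)=\tfrac12\big(k-G_k(s)\big).$$

Then $\max(|s|,\sqrt k)\le G_k\le k$. Hence $\Psi_1=0$, and $\Psi_p$ is at most the optimal cost $(p-|s|)/2$. Expansion gives

$$G_{k+1}(s\pm1)^2=G_k(s)^2+1\pm2s+\frac{(k\mp s)^2}{k(k+1)}.$$

Put $\Delta_\pm=\Psi_{k+1}(s\pm1)-\Psi_k(s)$. The larger of the two squares is $G_{k+1}(|s|+1)^2$. It is at most $(G_k+1)^2$, because $G_k-|s|\ge(k-|s|)/k$. So $\Delta_\pm\ge0$. The mean of the two squares is at most $G_k^2+3$, so $\Delta_++\Delta_-\ge1-3/(2\sqrt k)$.

Take $\lambda_1=0$ and $\lambda_{k+1}=(1-3/(2\sqrt k))_+$. Whenever $\lambda_{k+1}>0$, predict $z_{k+1}=\Delta_-/(\Delta_++\Delta_-)$. For either value of the next bit, $\lambda_{k+1}|y_{k+1}-z_{k+1}|$ is at most the increment of $\Psi$. Summing gives Equation 3, with deficit at most $1+3\sqrt p$. □

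The proof of Theorem 1 allows $M^{-r}$ in place of $n^r$. The number of runs is thus independent of dataset size whenever the peak of $f$ is bounded below, in the spirit of [1].

## 4 Multi-stage approximation for the Gaussian kernel

The Gaussian is analytic, and this allows a further reduction.

**Theorem 2.** *The Gaussian $p$-point sum can be approximated to relative error $\epsilon$, with probability $1-\alpha$, in time*
$$n^{O(\log\log np)}\,\mathrm{poly}(p,d,1/\epsilon,\log(1/\alpha)).$$

Assume $n,p\ge2$ and put $\Lambda=\lceil\ln np\rceil+2$, so that

$$8p\,n^{1+H_p}\le e^{\Lambda^2}.\tag5$$

We first show that a crude estimate, within a factor $\Lambda^{O(\log n)}$, is enough. We obtain one by localizing the sum to small balls, reducing each ball to $O(\log n)$ dimensions, and integrating there.

**Boosting.** The following is the argument of Sinclair and Jerrum [11], in weighted form.

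**Lemma 1.** *Suppose Gaussian sums with at most $n$ points and depth at most $p$ can be estimated within a factor $R$, with probability $2/3$. Then $\mathrm{poly}(R,n,p,1/\epsilon,\log(1/\alpha))$ such estimates suffice for relative error $\epsilon$ with probability $1-\alpha$.*

*Proof.* Consider the tree of prefixes of tuples. Let $Z_v$ be the total weight of the completions of $v$. If $q$ indices remain, Equation 2 expresses $Z_v$ as a known multiple of a depth-$q$ Gaussian sum, with points $\sqrt{q/p}\,x_i$ and new weights.

Give the edge above $v$ a weight $c_v\in[Z_v/R,RZ_v]$, exact at leaves. We compute these weights on demand and store them. Taking medians makes all the queried weights valid with high probability.

The weighted degrees in the subtree of $v$ sum to at most $2pRZ_v\le2pR^2c_v$. Any set avoiding the root is covered by the subtrees of its members whose parents lie outside the set. The weighted random walk therefore has conductance at least $1/(2pR^2)$.

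The total degree is at most $2pRS_p$. So the root and the set of leaves each have stationary probability at least $1/(2pR^2)$. The spectral gap of the lazy walk is at least a constant times the squared conductance [11], so the walk started at the root mixes in polynomial time. We can thus estimate both probabilities to small relative error. Their ratio is $S_p$ divided by the known degree of the root. □

**Localization.** We may assume that the data have diameter at most $A=8\Lambda\ge32$. To see this, consider tuples whose last point is farther than $2\Lambda$ from the centroid of the others. Their weight is at most $e^{-\Lambda^2}S_{p-1}$, and Theorem 1 gives $S_{p-1}\le n^{1+H_p}S_p$. By symmetry and Equation 5, tuples with such a point in any position weigh at most $S_p/8$.

Every other tuple lies within $4\Lambda$ of its first point. Restrict the data to the ball of this radius around each $x_j$ in turn, and add the resulting sums. The total lies in $[S_p/2,nS_p]$. It suffices to estimate each of these sums, after renormalizing its weights.

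Set

$$\rho=A^{-5},\qquad\tau=A^{-8},\qquad q=A^{18}.$$

If $p<A^{41}$, Theorem 1 already needs only $\Lambda^{O(\log n)}$ runs. So assume $p\ge A^{41}$.

Let $F=\ln f$. Let $m(z)$ and $C(z)$ be the mean and covariance of the data under $\pi_z(i)=a_iK(x_i-z)/f(z)$. Then $\nabla F=m(z)-z$ and $\nabla^2F=C(z)-I\succeq-I$. On the convex hull of the data, $|\nabla F|\le A$ and $\|\nabla^2F\|\le A^2$. We also have

$$|\nabla F(z)|^2\le2(\ln M-F(z)),\qquad\operatorname{tr}C(z)\le-2F(z).\tag6$$

The first inequality follows from $F(z+\nabla F)\ge F(z)+|\nabla F|^2/2$. The second is Jensen's inequality applied to $\mathbb E_{\pi_z}e^{|x-z|^2/2}=1/f(z)$. Finally, for every $z$,

$$w(\mathbf i)=f(z)^p\,\pi_z^{\otimes p}(\mathbf i)\,e^{p|\bar x-z|^2/2}.\tag7$$

**Lemma 2.** *Run Algorithm 1 at depth $q$ a total of $\lceil30n^{H_q}\rceil$ times. Keep those resulting centroids $c$ that satisfy*

$$F(c)\ge-\ln n-1,\qquad|\nabla F(c)|\le\rho/4.\tag8$$

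*With probability at least $0.9$, at least half of $S_p$ comes from tuples whose centroid is within $\tau$ of a kept center.*

*Proof.* Call a point $z$ of the convex hull *high* if $F(z)\ge\ln M-1/q$. Consider a $p$-tuple whose centroid is not high. The predictions $z_k$ are running centroids. The last $J=\lfloor p/(2qA^2)\rfloor$ of them lie within $1/(2qA)$ of $\bar x$, so they satisfy $F(z_k)\le\ln M-1/(2q)$. They also have $\lambda_k\ge1/2$, and $J/(4q)\ge\Lambda^2$. Equations 4 and 5 give $W\le S_p/8$. Since $w=QW$, all such tuples together weigh at most $S_p/8$.

Now fix a high $z$. At depth $q$, Equations 4 and 7 give

$$Q(\mathbf i)\ge e^{-1}n^{-H_q}\,\pi_z^{\otimes q}(\mathbf i)\,e^{q|\bar x-z|^2/2}.$$

Summing over $\mathbf i$ shows that the exponential has mean at most $en^{H_q}$ under $\pi_z^{\otimes q}$. Since $q\tau^2=A^2$, Markov's inequality gives $\pi_z^{\otimes q}(|\bar x-z|\le\tau)\ge1/2$. The same display then shows that one run lands within $\tau$ of $z$ with probability at least $n^{-H_q}/(2e)$.

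All runs therefore miss $z$ with probability below $0.005$. By Markov's inequality, the missed tuples with high centroids weigh at most $S_p/4$, with probability at least $0.9$. A center within $\tau$ of a high point satisfies Equation 8, by Equation 6 and the derivative bounds. □

**Dimension reduction.** Fix a kept center and translate it to the origin. Let $S^{\rm loc}$ be the weight of the tuples with $|\bar x|\le\tau$. Let $U$ be spanned by the eigenvectors of $C(0)$ with eigenvalue above $1/16$, and let $\Pi$ project onto $U^\perp$. By Equations 6 and 8,

$$D=\dim U\le32(\ln n+1)\le4A.$$

Extend $F,\pi_z,m,C$ holomorphically to complex $|z|\le\rho$, using $f(z)=f(0)e^{-z\cdot z/2}\,\mathbb E_{\pi_0}e^{z\cdot x}$. Because $|z\cdot x_i|\le A\rho$, we have $|F(z)-F(0)|\le1$ and $|\pi_z(i)/\pi_0(i)-1|\le3A\rho$. It follows that $\|C(z)-C(0)\|\le10A^3\rho$, and so $\|\Pi C(z)\|\le1/8$. There is slack here, so approximate eigenvectors suffice.

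The derivative of $m$ is $C$, and $|m(0)|\le\rho/4$. Hence, for $u$ in the complexification of $U$ with $|u|\le\rho/4$, the map $v\mapsto\Pi m(u+v)$ is a $1/8$-contraction of the ball $|v|\le\rho/2$ in the complexification of $U^\perp$. Its fixed point $v(u)$ is holomorphic, is real for real $u$, and can be computed by iteration. Define

$$\Phi(u)=F(u+v(u))-F(0),\qquad J_s=\Big(\frac p{2\pi}\Big)^{D/2}f(0)^p\int_{[-s\tau,s\tau]^D}e^{p\Phi(u)}du\quad(s=1,2).$$

Note that $|\Phi|\le1$.

**Lemma 3.** *We have $J_2\le S_p$ and $S^{\rm loc}\le n^{O(1)}J_1$.*

*Proof.* For real $u$ and $z=u+v(u)$, Equation 7 becomes

$$w(\mathbf i)\,e^{-p|(I-\Pi)\bar x-u|^2/2}=f(z)^p\,\pi_z^{\otimes p}(\mathbf i)\,e^{Y^2/2p},\qquad Y=\Big|\sum_k\Pi(x_{i_k}-z)\Big|.$$

Multiply by $(p/2\pi)^{D/2}$, sum over all tuples, and integrate over $[-2\tau,2\tau]^D$. The left side is at most $S_p$ and the right side is at least $J_2$.

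Next sum only over $|\bar x|\le\tau$, and integrate over $[-\tau,\tau]^D$. Since $p^{-1/2}\le\tau$, the left side is at least $3^{-D}S^{\rm loc}$. These tuples have $Y\le p\rho$, so it remains to bound $\mathbb E[e^{Y^2/2p};\,Y\le p\rho]$ under $\pi_z^{\otimes p}$.

By the fixed point equation, the vectors $\Pi(x_{i_k}-z)$ are centered and have norm at most $A$. Their covariance has operator norm at most $1/8$. By Equation 6 its trace is at most $2\ln n+4$, so $(\mathbb EY)^2\le p(2\ln n+4)$. Bousquet's inequality [12], for the norm of a sum of $p$ independent copies of such a vector, states that

$$\Pr\Big(Y\ge\mathbb EY+\sqrt{2t(p/8+2A\,\mathbb EY)}+At/3\Big)\le e^{-t}.$$

We can therefore couple $Y$ with a standard exponential variable $X$ so that $Y\le2\mathbb EY+\sqrt{pX}/2+2AX$. Multiply this by $Y$. On the event $Y\le p\rho$ we obtain

$$Y^2\le\big(2\mathbb EY+\sqrt{pX}/2\big)^2+4A\rho pX\le8(\mathbb EY)^2+pX.$$

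The required expectation is at most $e^{16}n^8\,\mathbb Ee^{X/2}=2e^{16}n^8$. □

**Integration.** The integrand $e^{p\Phi}$ may have many sharp peaks and ridges. We avoid locating them by solving a differential equation for its moments. This idea comes from the holonomic gradient method [13] and from reduction-based creative telescoping [14].

**Lemma 4.** *Let $P=\sum_\gamma P_\gamma\xi^\gamma$ be a real polynomial in $D\ge1$ variables, of degree at most $T$, with $\sum|P_\gamma|\le B$, where $B,T\ge1$. Then*

$$\mathcal I=\int_{\mathbb R^D}\exp\Big(P(\xi)-\sum_j\xi_j^{2T}\Big)d\xi$$

*can be computed within a factor 2 in time $(2TD)^{O(D)}\mathrm{poly}(B)$.*

*Proof.* The moments $I_\beta(\lambda)=\int\xi^\beta\exp(\lambda P-\sum_j\xi_j^{2T})\,d\xi$ are entire in $\lambda$. They satisfy $I_\beta'=\sum_\gamma P_\gamma I_{\beta+\gamma}$.

Put $E=2TD$. If $E<|\beta|\le E+T$, then some $\beta_j>2T$. With $\beta'=\beta-(2T-1)e_j$, integration by parts gives

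$$2T\,I_\beta=\beta'_jI_{\beta'-e_j}+\lambda\sum_\gamma\gamma_jP_\gamma I_{\beta'+\gamma-e_j}.$$

Every index on the right has degree at most $E$. So the vector $\mathbf I=(I_\beta)_{|\beta|\le E}$, of length at most $(E+1)^D$, satisfies a closed system

$$\mathbf I'=(L_0+\lambda L_1)\mathbf I.$$

The matrices are explicit, and their $\ell_\infty$ operator norms sum to at most $b=B(E+T)+B^2$.

The Taylor coefficients of $\mathbf I$ at zero obey $(k+1)c_{k+1}=L_0c_k+L_1c_{k-1}$, with $c_{-1}=0$. They are majorized by the coefficients of $\|c_0\|\exp(\|L_0\|\lambda+\|L_1\|\lambda^2/2)$. Taking $\lambda=2$ gives $\|c_k\|\le2^{-k}e^{2b}\|c_0\|$.

The entries of $c_0$ are zero or products of values $\Gamma((\beta_j+1)/2T)/T$. Restricting the integral to $[0,1]^D$ shows that $\mathcal I=I_0(1)\ge e^{-B-D}$. Hence $\mathrm{poly}(B,T,D)$ Taylor terms, computed to that many bits, suffice. □

*Proof of Theorem 2.* We estimate each kept center's contribution. If $D=0$, then $J_1=J_2$ is a single function value. Otherwise $\psi(\zeta)=\Phi(2\tau\zeta)$ is holomorphic and bounded by one on the polydisc of radius $2D$, because $4\tau D^{3/2}\le\rho/4$. Its Taylor coefficients satisfy $|\psi_\gamma|\le(2D)^{-|\gamma|}$, so their absolute sum is at most 2.

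Let $t=\lceil\log_2(16p)\rceil$. Interpolate $\psi$ at the $t^D$ points whose coordinates are $t$th roots of unity. The interpolant $\psi_t$ is the Taylor series with every exponent reduced modulo $t$. It has real coefficients with absolute sum at most 2, and degree at most $T=Dt$. Its error on $[-1,1]^D$ is at most $4D(2D)^{-t}\le1/(4p)$.

Apply Lemma 4 to $P(\xi)=p\,\psi_t(\xi/2)$, which is within one of $p\Phi(\tau\xi)$ on $[-2,2]^D$. Outside this cube, $s=\|\xi\|_\infty$ satisfies $s^T\ge16p$. There

$$P(\xi)-\tfrac12\sum_j\xi_j^{2T}\le2ps^T-8ps^T\le-p.$$

The exterior thus contributes at most $3^De^{-p}$ to $\mathcal I$. Since $\Phi\ge-1$, the quantity $\hat J=(p\tau^2/2\pi)^{D/2}f(0)^p\,\mathcal I$ satisfies

$$e^{-1-D}J_1\le\hat J\le(e+3^D)J_2.$$

By Lemmas 2 and 3, the sum of $\hat J$ over the kept centers lies between $n^{-O(1)}S_p$ and $n^{H_q+O(1)}S_p$, with probability at least $0.9$. Medians raise this probability enough to cover all $n$ restricted datasets. Since $H_q=O(\log\Lambda)$ and $D=O(\log n)$, we have an estimate within a factor $\Lambda^{O(\log n)}$, computed in time $\Lambda^{O(\log n)}\mathrm{poly}(p,d)$. Lemma 1 completes the proof. □

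## 5 Lower bounds

We reduce from Max-Cut. Given a graph with $N$ vertices, edge set $E$ and maximum degree at most a constant $\Delta$, the task is to distinguish maximum cut at least $\theta$ (YES) from at most $\theta-\gamma N$ (NO). We may assume $|E|/2+\gamma N\le\theta\le|E|$.

By standard linear-size reductions [15], this task requires time $2^{\Omega(N)}$ for some constant $\gamma\in(0,1)$ under randomized Gap-ETH [16]. It requires the same time for $\gamma=1/N$ under the weaker randomized ETH [17].

**Theorem 3.** *Assume randomized Gap-ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $p$, no randomized algorithm approximates $S_p$ within a factor 2 in time $n^{c\,r(p)}\mathrm{poly}(d)$. Here*

$$r(p)=p,\quad\sqrt p,\quad\log p,\quad\log\log p$$

*for the box, Laplace, two-piece Gaussian and Gaussian kernels, respectively. Under randomized ETH, no such approximation for the Gaussian runs in time $(np)^{o(\log\log np)}\mathrm{poly}(d)$. All statements hold with equal weights.*

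*Proof.* Each reduction defines an experiment that outputs a point $X$ or nothing. Let $f_*(z)=\mathbb EK(X-z)$, counting an empty outcome as zero. We will give a set $\mathcal Z$ and known numbers $\mu,\kappa>0$ such that $\max_{\mathcal Z}f_*$ is at most $\mu$ in the NO case and at least $\mu e^\kappa$ in the YES case.

Repeat the experiment $n$ times and give each output weight $1/n$. Renormalizing the weights only changes $S_p$ by a known factor. Put $\sigma=\mu\min(\kappa,1)/10$. In each case $\mathcal Z$ has $2^N$ points, or can be replaced by a grid of $2^{\mathrm{poly}(N)}$ points because $K$ is Lipschitz. By Hoeffding's inequality, $n=\sigma^{-2}\mathrm{poly}(N)$ trials ensure $|f-f_*|\le\sigma$ on $\mathcal Z$ with high probability.

The values of $M_{\mathcal Z}=\max_{\mathcal Z}f$ in the two cases are then separated by a factor $e^{\kappa/2}$. Always $S_p\ge M_{\mathcal Z}^p$. If also $S_p\le\Xi M_{\mathcal Z}^p$, a factor-2 approximation decides the instance whenever

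$$p\kappa/2>\ln(4\Xi).\tag9$$

For fixed $p$, it suffices to arrange this with $\ln n=O(N/r(p))$.

**Box kernel.** Draw $k$ independent uniform edges with uniform orientations. Output nothing if some vertex is both a head and a tail. Otherwise let $X_u$ be $1$ at heads, $-1$ at tails, and $0$ elsewhere. For $s\in\{\pm1\}^N$,

$$f_*(s/2)=\big(\mathrm{cut}(s)/2|E|\big)^k.$$

Every tuple that fits in a unit box fits in one centered in $\mathcal Z=\{\pm\frac12\}^N$. Hence $S_p\le\sum_{z\in\mathcal Z}f(z)^p$, and we can take $\Xi=2^N$. We can also take $\mu=((\theta-\gamma N)/2|E|)^k\ge4^{-k}$ and $\kappa=k\gamma/\Delta$. For a large constant $C$, the choice $k=\lceil CN/p\rceil$ satisfies Equation 9 with $\ln n=O(N/p)$.

**Laplace kernel.** Orient all edges independently at random. Each vertex independently picks at most one incident edge, each with probability $1/\Delta$. Let $\xi_u$ be $1$ if $u$ is the head of its pick, $-1$ if it is the tail, and a fresh random sign if it picked nothing. Output $X=\eta\xi$.

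The edges picked by both endpoints form a matching $\mathcal M$. Given the picks, matched pairs have opposite signs, and the signs are otherwise independent and uniform. With $t=\tanh\eta$, this gives

$$f_*(\eta s)=(e^{-\eta}\cosh\eta)^N\,\mathbb Ee^Y,\qquad Y=\sum_{uv\in\mathcal M}\ln(1-t^2s_us_v).$$

Each edge lies in $\mathcal M$ with probability $\Delta^{-2}$. So $\mathbb EY$ is a known affine function of $\mathrm{cut}(s)$, with slope at least $2t^2/\Delta^2$.

We use the bounded differences inequality [18]. If $Y$ depends on independent variables, and changing the $j$th moves it by at most $b_j$, then

$$\mathbb EY\le\ln\mathbb Ee^Y\le\mathbb EY+\tfrac18\sum_jb_j^2.\tag{10}$$

One pick moves $Y$ by $O(t^2)$, so the last term is $O(t^4N)$. For small $\eta$ we can therefore take $\kappa=\gamma t^2N/\Delta^2$ and $\mu=e^{-O(\eta N)}$. Every tuple has a coordinatewise median in $\mathcal Z=\{\pm\eta\}^N$, so again $\Xi=2^N$. A rational $\eta$ near $C/\sqrt p$ satisfies Equation 9 with $\ln n=O(N/\sqrt p)$.

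**Gaussian and two-piece Gaussian kernels.** Here one coordinate stores $b$ vertices. Pad the graph so that $N=bD$, split it into $D$ blocks, and index the assignments to a block by $0\le s<\ell=2^b$. The Fejér functions

$$\varphi_s(t)=\Big|\frac1\ell\sum_{\nu=0}^{\ell-1}e^{i\nu(t-2\pi s/\ell)}\Big|^2$$

are nonnegative, sum to one, and satisfy $\varphi_s(2\pi s/\ell)=1$. The Fourier coefficients of each have absolute sum one.

Let $h(z)$ be the expected cut when each block $j$ independently takes assignment $s$ with probability $\varphi_s(z_j)$. Then $\max h$ is the maximum cut, and it is attained in $[-\pi,\pi]^D$.

Let $\zeta$ have independent coordinates with density $g/\int g$ and characteristic function $\chi$. In each $\varphi_s$, divide the coefficient at frequency $\nu$ by $\chi(\nu)$. This turns $h$ into a real function $\tilde h$ with $\mathbb E\tilde h(z+\zeta)=h(z)$. Each edge contributes a term that depends on at most two coordinates and is bounded by

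$$B=\ell^2\max_{|\nu|<\ell}|\chi(\nu)|^{-2}.$$

For the Gaussian, $B\le e^{2\ell^2}$. For the two-piece Gaussian, $g$ is $C^1$ and $g''$ jumps at zero, so integration by parts gives $|\chi(\nu)|\asymp|\nu|^{-3}$ at infinity. Also $\operatorname{Re}\chi>0$, because the even part of $g$ is a sum of Gaussians. Hence $B=O(\ell^8)$ in that case.

Set $\delta=\gamma/(B^2b\Delta^2)$, so that $|\delta\tilde h|\le D$. Draw $X$ uniformly from the ball $\mathcal B$ of radius $10\sqrt D$ about the origin, and keep it with probability $e^{\delta\tilde h(X)-D}$. Then

$$f_*(z)=\beta\,\mathbb E\big[e^{\delta\tilde h(z+\zeta)};\,z+\zeta\in\mathcal B\big],\qquad\beta=\frac{e^{-D}(\int g)^D}{\operatorname{vol}\mathcal B}=e^{-O(D)}.$$

One coordinate moves $\tilde h$ by at most $2Bb\Delta$, so Equation 10 gives

$$\delta h(z)\le\ln\mathbb Ee^{\delta\tilde h(z+\zeta)}\le\delta h(z)+\delta\gamma N/2.$$

For $z\in[-\pi,\pi]^D$, leaving $\mathcal B$ requires $|\zeta|\ge6\sqrt D$. This has probability at most $e^{-8D}$, since $\mathbb Ee^{\zeta_j^2/4}\le\sqrt2$. Restriction to $\mathcal B$ thus loses at most a fraction $e^{-6D}$ of the expectation. We can take

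$$\mu=\beta e^{\delta(\theta-\gamma N/2)},\qquad\kappa=\frac{\delta\gamma N}4=\frac{\gamma^2D}{4B^2\Delta^2},$$

provided $\kappa\ge e^{-D}$, which holds for large $N$ in both parameter choices below.

Now $\ln n=O(D)=O(N/b)$. Since $K$ is Lipschitz, the points can be rounded to $O(D)$ bits. Let $\mathcal Z$ be the cube circumscribing $\mathcal B$, which contains a maximizer of $f$. Theorem 1 allows $\Xi=n^{2H_p}$. Equation 9 therefore holds once $p\ge C(B/\gamma)^4$.

For constant $\gamma$, this permits $b=\Theta(\log p)$ for the two-piece Gaussian and $b=\Theta(\log\log p)$ for the Gaussian. That proves the claims for fixed $p$.

For the ETH claim, take $\gamma=1/N$, $b=\lfloor\frac14\log_2N\rfloor$ and $p=\lceil e^{9\sqrt N}\rceil$. Then $B\le e^{2\sqrt N}$, so the condition on $p$ holds. Also $\ln(np)=O(N/\log N)$. A running time of $(np)^{o(\log\log np)}$ would solve Max-Cut in time $2^{o(N)}$. □

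The box reduction is a form of the randomized graph product used in Gap-ETH lower bounds for cliques [19]. We include it as the baseline for the other kernels.

## 6 Conclusion

Worst-case relative error has a price in depth, and the shape of the kernel sets that price. Under the stated hypotheses, enumeration has the optimal exponent for the box kernel, up to a constant factor. The same is true of one sequential sampler for the Laplace and two-piece Gaussian kernels. For the Gaussian, the complexity as a function of $np$ is $(np)^{\Theta(\log\log np)}$.

We have not determined the Gaussian exponent for fixed $p$, which lies between $\Omega(\log\log p)$ and $\ln p+O(1)$. We also report no experiments. Algorithm 1 is easy to implement, but the constants in Section 4 make that method purely theoretical.
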